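\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\bP{{\bf P}}
\def\bE{{\bf E}}
\def\cF{{\mathcal F}}
\def\cU{{\mathcal U}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}

\title{Existence of Correlated Equilibria in Multi-Player\\ Stopping Games in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns nonzero-sum stopping games in continuous time with finitely many players and bounded, right-continuous payoffs. With three players such a game may have no Nash $\eps$-equilibrium. We determine which payoffs allow an arbitrator to restore existence by sending one private signal to each player before play. A finite system of linear inequalities defines the admissible payoff arrays. Every game whose payoffs stay admissible has a correlated $\eps$-equilibrium for each $\eps>0$. Every other array, held constant and completed by suitable payoffs for never stopping, gives a game which has none for small $\eps$. In particular, existence holds when ties are resolved by random priority, and when no player ever ranks joining a coalition strictly above letting it stop, and this strictly above stopping alone. Under random priority it also holds when play continues after each departure, with a new signal at each stage. Three-player examples show that public signals do not suffice and that, for unrestricted payoffs, even coarse correlated $\eps$-equilibria may fail to exist.
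\end{abstract}

\noindent{\small 2020 Mathematics Subject Classification: Primary 60G40; Secondary 91A55, 91A15.}

\section{Introduction}
In this paper correlated stopping times are used to solve stopping games which need not have even an approximate Nash equilibrium. The starting point is the work of Ramsey and Szajowski \cite{RS}, who adapted the correlated strategies of Aumann \cite{Au} to stopping games. They applied them to the problem of Baston and Garnaev \cite{BG}, in which two departments interview the same applicants. When both make an offer, one of two rules is used.
\begin{enumerate}
\item A fair coin decides which department gets the applicant.
\item The more attractive department gets the applicant.
\end{enumerate}
Both rules are cases of random priority (see Szajowski \cite{Sz}). In that problem Nash equilibria exist, and the arbitrator serves to select an equilibrium. Ramsey and Szajowski also draw attention to the wider question of what communication can achieve in stopping games.

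The question matters most when there are more than two players and they may act at any moment, as in models of pre-emption (see Fudenberg and Tirole \cite{FT}). Let us recall what is known. Laraki and Solan \cite{LS} proved that two-player games with bounded, right-continuous payoffs have Nash $\eps$-equilibria in randomised stopping times. Laraki, Solan and Vieille \cite{LSV} found a three-player game which has none. Positive results for many players assume that there is no advantage in being first. Hamad\`ene and Hassani \cite{HH} treat games in which every player prefers the others to stop, and Zhou \cite{Zh} treats payoffs which are continuous in all the stopping times.

In discrete time correlation is known to give existence. This was shown by Solan and Vohra \cite{SVo} for quitting games, by Solan and Vieille \cite{SVi} for stochastic games and by Heller \cite{He} for general stopping games. Simon, Solan and Tomkowicz \cite{SST} obtain approximate Nash equilibria when the filtration is conditionally atomless. These results do not pass to continuous time, because a player can stop between the dates of any grid. We know of no earlier general result on correlated equilibria of multi-player stopping games in continuous time.

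For bounded, adapted, right-continuous payoffs the following will be proved.
\begin{description}
\item[(i)] There is a largest set of payoff arrays such that every game with payoffs in this set has correlated $\eps$-equilibria with pre-play signals. Membership is decided by an explicit linear system (Theorem \ref{main}).
\item[(ii)] This set contains all arrays given by random priority. Moreover, a player can rank stopping alone, letting a coalition stop and joining it in thirteen ways, counting indifferences. Twelve of them may be combined freely across players, coalitions and times (Theorem \ref{classes}).
\item[(iii)] With the thirteenth ranking even coarse correlated $\eps$-equilibria may fail to exist. Under random priority Nash $\eps$-equilibria may fail to exist, however rich the public information is (Theorem \ref{examples}).
\item[(iv)] Under random priority existence extends to games which continue after a player has left, provided that new signals are sent after each departure (Theorem \ref{multi}).
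\end{description}

Three ideas are taken from earlier work. The duality argument in Theorem \ref{classes} modifies that of Hart and Schmeidler \cite{HS} and Nau and McCardle \cite{NM}. Hiding the roles of the players behind random dates, and using one device for all games, are ideas found in \cite{SVo,He}. Auxiliary zero-sum games decide when to stop, as in \cite{LS}.

\section{Correlated equilibria in continuous time}
Let $(\Omega,\cF,(\cF_t)_{t\ge0},\bP)$ satisfy the usual conditions, with $\cF=\cF_\infty$. Stopping times take values in $[0,\infty]$. The set of players is $I=\{1,\dots,N\}$, and a \emph{coalition} is a non-empty subset of $I$. A \emph{payoff array} $u$ lists the payoff $u_i(S)$ of each player $i$ when exactly the coalition $S$ stops first. We write $u(S)$ for the vector of these payoffs and omit the braces around single players. The maximum norm is used throughout.

\begin{Definition}
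A stopping game $(X,\xi)$ consists of a bounded, adapted, right-continuous process $X$ of payoff arrays and a bounded random vector $\xi$. If the players choose times $\tau_1,\dots,\tau_N$, put $\theta=\min_i\tau_i$ and $S=\{i:\tau_i=\theta\}$. The payoff vector $G(\tau_1,\dots,\tau_N)$ is $X_\theta(S)$ if $\theta<\infty$ and $\xi$ otherwise.
\end{Definition}

A \emph{device} is a random vector $(s_1,\dots,s_N)$ defined on a separate probability space, and hence independent of $\cF$. Player $i$ learns the signal $s_i$ before the game starts. His \emph{strategy} is a measurable function $\tau_i(s_i,\omega)$ which is a stopping time for each value of $s_i$. Expectations, including conditional ones, also average over the signals.

\begin{Definition}
A device and strategies $\tau=(\tau_1,\dots,\tau_N)$ form a correlated $\eps$-equilibrium if
\begin{equation}\label{CE}
\bE G_i(\kappa,\tau_{-i})\le\bE G_i(\tau)+\eps
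\end{equation}
for every player $i$ and every strategy $\kappa$ of that player.
\end{Definition}

Private randomisation by a deviating player only averages such inequalities. If the signals are independent of each other, we obtain a \emph{Nash} $\eps$-equilibrium in randomised stopping times. Public signals, sent at any time, can be included in the filtration. If (\ref{CE}) is required only for those $\kappa$ which ignore the signal, as in Definition 2 of \cite{RS}, the equilibrium is called \emph{coarse}.

\section{A criterion for existence}
Call Player $i$ \emph{eager} at the array $u$ if $u_i(S)\le u_i(i)$ for some coalition $S\not\ni i$. Otherwise call him \emph{patient}. For $N\ge2$ extend $u$ by
\[
u_i(\emptyset)=\max\Big\{u_i(i),\ \min_{S\not\ni i}u_i(S)\Big\},
\]
where the minimum is over coalitions. Thus $u_i(\emptyset)=u_i(i)$ for an eager player. Put
\begin{align*}
A_i(S)&={\bf 1}_{\{i\in S\}}\,[u_i(S\setminus i)-u_i(S)],&
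B_i(S)&=u_i(S\cup i)-u_i(S),\\
C_i(S)&=u_i(i)-u_i(S),&
D_i(S)&={\bf 1}_{\{i\in S\}}\,C_i(S).
\end{align*}
These are the gains from withdrawing from $S$, joining it, pre-empting it, and pre-empting it as one of its members. For a measure $\mu$ on the coalitions write $\mu f=\sum_S\mu(S)f(S)$.

\begin{Definition}
An array $u$ is admissible if either no player is eager, or there are non-negative measures $\mu,\nu$ on the coalitions, whose masses sum to one, such that for every $i$
\begin{equation}\label{LP}
\mu A_i\le0,\quad \nu A_i\le0,\quad \nu D_i\le0,\quad \nu C_i\le0,\quad \mu B_i+\nu C_i\le0 .
\end{equation}
\end{Definition}

Intuitively, $\mu(S)$ is the probability that $S$ is told to stop at once. Such a coalition can be joined but not pre-empted. With probability $\nu(S)$ it is told to stop at a secret moment slightly later, and then it can be pre-empted but not joined. Multiplying an array by a positive number does not affect admissibility.

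\begin{thm}\label{main}
\begin{description}
\item[(i)] If almost surely $X_t$ is admissible for all $t$, then $(X,\xi)$ has a correlated $\eps$-equilibrium for every $\eps>0$. The device has finitely many signals and depends only on $N$, $\eps$ and a bound on the payoffs.
\item[(ii)] If $u$ is not admissible, then there are a constant vector $\xi$ and $\eps>0$ such that the game with $X\equiv u$ on a one-point space $\Omega$ has no correlated $\eps$-equilibrium.
\end{description}
\end{thm}

Part (ii) is proved in Section \ref{necessity} and part (i) in Section \ref{general}. We first show that the criterion is widely satisfied. An array is given by \emph{random priority} if there is a random ranking of the players such that $u(S)=\bE\,u(j_S)$ for all $S$, where $j_S$ is the highest ranked member of $S$.

\begin{thm}\label{classes}
An array $u$ is admissible in each of the following cases.
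\begin{description}
\item[(a)] At most one player is eager.
\item[(b)] $B_i(S)\le0$ whenever $i$ is patient and all members of $S$ are eager.
\item[(c)] There are no $i$ and $S\not\ni i$ with $u_i(i)<u_i(S)<u_i(S\cup i)$.
\item[(d)] The array is given by random priority.
\item[(e)] $N\le2$.
\end{description}
\end{thm}

\begin{proof}
(a) If $j$ is the only eager player, take $\mu=0$ and let $\nu$ be the unit mass at $\{j\}$. Then $\nu A_i=\nu D_i=0$ and $\nu C_i\le0$ for all $i$.

(b) We may assume that the set $E$ of eager players is not empty. Take $\nu=0$ and look for a probability $\mu$ on the coalitions contained in $E$. The inequalities of the patient players then hold by assumption. Suppose that no such $\mu$ satisfies $\mu A_i\le0$ and $\mu B_i\le0$ for all $i\in E$. By the minimax theorem there are $a_i,b_i\ge0$ such that
\[
f(S)=\sum_{i\in E}\big[a_iA_i(S)+b_iB_i(S)\big]>0\qquad\text{for all }\emptyset\ne S\subset E .
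\]
After a small perturbation all $a_i,b_i$ are positive. Since $u_i(\emptyset)=u_i(i)$ for $i\in E$, the same formula gives $f(\emptyset)=0$.

Form a random set $S$ by including each $i\in E$ independently with probability $x_i=b_i/(a_i+b_i)$. It is non-empty with positive probability, so $\bE f(S)>0$. On the other hand, with $\Delta_i=\bE[u_i(S\cup i)-u_i(S\setminus i)]$, independence gives
\[
\bE f(S)=\sum_{i\in E}\big[-a_ix_i+b_i(1-x_i)\big]\Delta_i=0 ,
\]
a contradiction.

(c) A patient player has $u_i(i)<u_i(S)$ for all coalitions $S\not\ni i$, so (b) holds.

(d) Fix the ranking. When a patient player $i$ joins $S$, the winner $j$ is either unchanged or replaced by $i$. As $u_i(i)<u_i(j)$, averaging over the ranking gives (b).

(e) Either (a) holds or there is no patient player.
\end{proof}

\section{Games with constant payoffs}
\subsection{Construction of a correlated equilibrium}
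For a vector $d$ of times, not all infinite, let $g^u(d)=u(S)$, where $S$ is the set of players whose time is smallest. The next lemma gives an equilibrium in which the game ends by time $1$, even if one player deviates.

\begin{lem}\label{local}
Let $u$ be admissible, with $\|u\|\le1$ and at least one eager player, and let $\eta>0$. There is a random vector $d\in[0,1]^N$ with finitely many values such that the functions
\[
\beta_i^u(a)=\sup_{b\in[0,\infty]}\bE\big[g_i^u(b,d_{-i})\mid d_i=a\big]
\]
satisfy $\bE\beta_i^u(d_i)\le\bE g_i^u(d)+\eta$ for every $i$.
\end{lem}

\begin{proof}
Let $\mu,\nu$ solve (\ref{LP}) and fix an integer $n\ge\max\{2,8/\eta\}$. For each $j$ choose a coalition $S_j\not\ni j$ which minimises $u_j$. Draw a pair $(\phi,S)$, equal to $(0,S)$ with probability $\mu(S)$ and to $(1,S)$ with probability $\nu(S)$. Independently, draw independent uniform variables
\[
K\in\{1,\dots,n^2\},\qquad K'\in\{1,\dots,n\},\qquad V,V'\in\{0,\tfrac1n,\dots,\tfrac{n-1}n\}.
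\]
For $i\notin S$ put $q_i=0$ if $S=\{j\}$ and $i\in S_j$, and $q_i=1$ otherwise. Define
\[
d_i=\begin{cases}
0&\text{if }i\in S,\ \phi=0,\\
K+V&\text{if }i\in S,\ \phi=1,\\
K+K'+q_i+V'&\text{if }i\notin S.
\end{cases}
\]
Only the order of the times matters, so they can be divided by $n^2+n+2$ at the end. If all obey, the coalition $S$ stops first.

Suppose that $i\in S$ chooses a time later than $d_i$. If $|S|\ge2$, he gains $A_i(S)$. If $S=\{i\}$, the first of the others to stop are the members of $S_i$. His signal is then independent of $V'$, so he ties with them with probability at most $1/n$. Otherwise he gets $u_i(i)$ or $u_i(S_i)$, both at most $u_i(\emptyset)$. In either case his expected gain is at most $A_i(S)+2/n$. Since $\mu A_i\le0$, he gains at most $2/n$ after the signal $0$.

Call a positive signal $a$ \emph{typical} if its integer part $k$ lies in $\{n+2,\dots,n^2\}$. The integer part of a positive signal exceeds $K$ by an amount between $0$ and $n+1$ which is independent of $K$. Hence the positive signals which are not typical have total probability at most $(n+1)/n^2\le2/n$. For the same reason, a typical signal tells Player $i$ nothing about $(\phi,S,K')$ except that $d_i>0$. The one of $V,V'$ which does not occur in $d_i$ also remains uniform and independent of $(\phi,S,K')$.

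Let $w=\bP(d_i>0)$, and let $\Gamma(b)$ be $w$ times the expected gain from choosing $b$ after a typical signal $a$. Then $\Gamma(0)=\mu B_i+\nu C_i\le0$ and $\Gamma(a)=0$. For $b>0$ nothing changes when $\phi=0$. When $\phi=1$ and $i\notin S$, the coalition $S$ stops at the time $k-K'-q_i+V<a$. Therefore
\[
\Gamma(b)\le\nu A_i+2w/n\le 2w/n\qquad\text{for }b>a .
\]
Finally let $0<b<a$ and $\phi=1$. If $i\in S$, he gains $C_i(S)$. If $i\notin S$, he ties with $S$ with probability at most $1/n$ and pre-empts it with probability $t_{q_i}$, where $t_q=\bP(b<k-K'-q+V)$. As $K'$ is uniform, $|t_0-t_1|\le1/n$. His gain in this case is thus at most $t_0C_i(S)+4/n$, and
\[
\Gamma(b)\le(1-t_0)\,\nu D_i+t_0\,\nu C_i+4w/n\le4w/n .
\]
After any other signal the gain is at most $2$. The total expected gain is at most $4/n+4/n\le\eta$.
\end{proof}

\subsection{Necessity of the criterion}\label{necessity}
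\begin{proof}[Proof of Theorem \ref{main}(ii)]
We may assume that $\|u\|\le1$ and that Player $1$ is eager. For an integer $R\ge1$ put $\xi_1=-R$ and $\xi_i=u_i(\emptyset)$ for $i\ne1$. Suppose that for every $R$ this game has a correlated $(1/R)$-equilibrium. Let $\mu(S)$ be the probability that $S$ stops first at time $0$, let $\nu(S)$ be the probability that it stops first at a time in $(0,\infty)$, and let $z=\bP(\theta=\infty)$. Player $1$ gets at most $1-Rz$ and can secure $-1$ by stopping at once. Hence $z\le3/R$.

In each row of the following table Player $i$ changes his time $\tau_i$ only in the case indicated. The last column is a lower bound for his gain, in the limit as $\delta\downarrow0$ where $\delta$ occurs.
\[
\begin{array}{|l|l|l|}\hline
\text{case}&\text{new time}&\text{gain}\\ \hline
\tau_i=0&\delta\text{ if eager, }\infty\text{ if patient}&\mu A_i\\
0<\tau_i<\infty&\tau_i+\delta\text{ if eager, }\infty\text{ if patient}&\nu A_i\\
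0<\tau_i<\infty&(1-\delta)\tau_i&\nu D_i\\
\tau_i>0&\delta&\nu C_i-2z\\
\tau_i>0&0&\mu B_i+\nu C_i-2z\\ \hline
\end{array}
\]
In the first two rows an eager player who was to stop alone still does so for small $\delta$, and gets $u_i(i)=u_i(\emptyset)$. A patient player who was to stop alone gets at least $u_i(\emptyset)$, whatever the others do. In the third row the player stops alone if he was among the first, and otherwise nothing changes for small $\delta$. In the last two rows he stops alone on $\{\theta>0\}$, for small $\delta$, and $u_i(i)-\xi_i\ge-2$. The limits are justified by bounded convergence.

Each entry of the last column is therefore at most $1/R$. A limit point of $(\mu,\nu)$ as $R\to\infty$ has total mass one and solves (\ref{LP}). So $u$ is admissible, contrary to the assumption.
\end{proof}

\subsection{Two games with three players}
The first game below shows that the arbitrator is needed. It is a cyclic game in the spirit of the example in \cite{LSV}. The second shows that inadmissible arrays exist.

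\begin{thm}\label{examples}
The following hold for every filtration.
\begin{description}
\item[(i)] There is a three-player game, with constant payoffs given by random priority, which has no Nash $\eps$-equilibrium for small $\eps$.
\item[(ii)] There is a three-player game, with constant payoffs in $\{-1,0,1\}$, which has no coarse correlated $\eps$-equilibrium for $\eps<1/10$.
\end{description}
\end{thm}

\begin{proof}
(i) Indices are taken modulo $3$. The winner $j$ gets $0$, Player $j+1$ gets $1$ and Player $j+2$ gets $-2$. If nobody stops, each gets $-1/3$. The payoffs always sum to $-1$. The ranking, from the highest, is $(3,2,1)$, $(1,3,2)$ or $(2,1,3)$ with equal probabilities, so $i$ outranks $i-1$ with probability $2/3$.

Take any strategies with independent signals and put $x_i=\bP(\tau_i=0\mid\cF_0)$. Given $\cF_0$, the decisions at time $0$ are independent. Consider the one-shot game at time $0$ in which all get $0$ if nobody stops. Let $w_i(x)$ be the payoff of Player $i$ in this game, so that $\sum_iw_i(x)=-1+\prod_i(1-x_i)$. His advantage from stopping rather than waiting is
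\[
\Delta_i(x)=\tfrac23x_{i+1}(1-x_{i-1})-\tfrac23x_{i-1}(1-x_{i+1})-\tfrac13x_{i-1}x_{i+1}.
\]
In the stopping game let him stop at $0$ if $\Delta_i\ge0$, and at $\delta$ otherwise. As $\delta\downarrow0$, his payoff tends to $\bE[w_i+(1-x_i)\Delta_i^++x_i\Delta_i^-]$. The three gains therefore add up to $\bE\Psi(x)$, where
\[
\Psi(x)=\prod_i(1-x_i)+\sum_i\big[(1-x_i)\Delta_i^+(x)+x_i\Delta_i^-(x)\big].
\]
Suppose that $\Psi(x)=0$. Then $x_i=1$ for some $i$. This gives $\Delta_{i+1}<0$, so $x_{i+1}=0$. Then $\Delta_{i+2}=2/3$, so $x_{i+2}=1$. Repeating the first step with $i+2$ in place of $i$ gives $x_i=0$, a contradiction. Thus the continuous function $\Psi$ has a positive minimum on $[0,1]^3$, which proves (i).

(ii) Each of Players $1$ and $2$ gets $1$ if he stops first and alone, and $-1$ if he stops first in company. Player $3$ gets $-1$ if he stops first and alone, and $1$ if he stops first in company. All other payoffs, including $\xi$, are $0$.

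Consider a coarse correlated $\eps$-equilibrium. At time $0$, let $a$ be the probability that Player $1$ or $2$ stops alone, $b$ that Player $3$ stops alone, $c$ that at least two players stop, and $z$ that nobody stops. The payoffs of Players $1$ and $2$ sum to at most $a-c+z$. Their payoffs from deviating to the constant time $\delta$ have a sum which tends to $a+2z$ as $\delta\downarrow0$. Hence $c+z\le2\eps$.

Player $3$ gets at most $c+z-b$. Never stopping gives him $0$, so $b\le3\eps$. Stopping at $0$ gives him $a+c-b-z$, so $a\le2z+\eps\le5\eps$. It follows that $1=a+b+c+z\le10\eps$.
\end{proof}

The proof of (ii) uses only the joint law of the planned stopping times and deviations to constant times. Signals sent during play would therefore not help in that game.

\section{Games with random payoffs}\label{general}
With the multi-stage game in mind, we prove more than Theorem \ref{main}(i). The game may start at any stopping time, and the equilibrium payoff is, up to a small error, right-continuous in the starting time. We also allow finitely many \emph{spectators}, who receive payoffs but have no moves. Admissibility refers to the players' coordinates only.

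\begin{thm}\label{uniform}
Let $\|X_t\|\le1$, $\|\xi\|\le1$ and $\eta>0$, and let $X_t$ be admissible for all $t$, almost surely. There are a finite device, measurable plans $T_i(s_i,t,\omega)\in[t,\infty]$ and an adapted, right-continuous process $W$ with $\|W\|\le1$ which have the following property. For every stopping time $\sigma$, the times $T_i(\sigma)=T_i(s_i,\sigma(\omega),\omega)$, taken to be infinite when $\sigma$ is, are strategies. On $\{\sigma<\infty\}$ they satisfy
\begin{align}
\big\|\bE[G(T(\sigma))\mid\cF_\sigma]-W_\sigma\big\|&\le3\eta,\label{follow}\\
\bE[G_i(\kappa,T_{-i}(\sigma))\mid\cF_\sigma]&\le W^i_\sigma+10\eta\label{deviate}
\end{align}
for every player $i$ and every strategy $\kappa\ge\sigma$. The device depends only on $\eta$ and on the numbers of players and spectators.
\end{thm}

Theorem \ref{main}(i) follows by scaling the payoffs and taking $\sigma=0$ and $\eta=\eps/13$. The proof of Theorem \ref{uniform} occupies the rest of this section.

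\subsection{Auxiliary results}
Two classical facts are used. The first is due to Lepeltier and Maingueneau \cite{LM}. Let $\ell\le m$ be bounded, adapted, right-continuous real processes and let $\zeta$ be a bounded random variable. Consider the zero-sum game which pays $\ell$ if the maximiser stops first, $m$ if the minimiser does and $\zeta$ if neither stops. It has an adapted, right-continuous value process $v$ with $\ell\le v\le m$. Put $v_\infty=\zeta$. For all $\eta>0$ and all stopping times $\sigma\le\kappa$,
\begin{align}
v_\sigma&\le\bE[v_\kappa\mid\cF_\sigma]\qquad\text{if }v>\ell+\eta\text{ on }[\sigma,\kappa),\label{sub}\\
v_\sigma&\ge\bE[v_\kappa\mid\cF_\sigma]\qquad\text{if }v<m-\eta\text{ on }[\sigma,\kappa).\label{super}
\end{align}
A general $\zeta$ is reduced to $\zeta=0$ by subtracting the martingale $\bE[\zeta\mid\cF_t]$.

The second fact is from Dellacherie and Meyer \cite[VI.43 and VI.47]{DM}. A bounded measurable process $U$ has an optional projection, whose value at any stopping time $\sigma$ is $\bE[U_\sigma\mid\cF_\sigma]$ on $\{\sigma<\infty\}$. If $U$ is right-continuous, so is its projection.

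\begin{lem}\label{steps}
Let $U$ be an adapted, right-continuous process whose values lie within $\eta/2$ of a finite set $\cU$. There is an adapted, right-continuous process $\hat U$ with values in $\cU$ such that almost surely $\|\hat U_t-U_t\|\le\eta$ for all $t$.
\end{lem}

\begin{proof}
Define stopping times indexed by the countable ordinals. Put $\sigma_0=0$ and $\sigma_{\alpha+1}=\inf\{t\ge\sigma_\alpha:\|U_t-U_{\sigma_\alpha}\|>\eta/2\}$, and take suprema at limit ordinals. By right-continuity $\sigma_{\alpha+1}>\sigma_\alpha$ on $\{\sigma_\alpha<\infty\}$. So $\bE e^{-\sigma_\alpha}$ decreases strictly until it vanishes, which must happen at a countable ordinal. Countably many intervals $[\sigma_\alpha,\sigma_{\alpha+1})$ thus cover $[0,\infty)$ almost surely. On each of them let $\hat U$ be the point of $\cU$ nearest to $U_{\sigma_\alpha}$, with ties resolved in a fixed order.
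\end{proof}

Note that a right-continuous process with finitely many values is constant on some interval to the right of each point.

\subsection{The device and the strategies}
For $N\ge2$ define the \emph{threat level} of Player $i$ at the array $u$ by
\[
m_i(u)=\inf_{e}\ \sup_{b\in[0,\infty]}\bE g^u_i(b,e),
\]
where $e$ ranges over the random vectors in $[0,1]^{I\setminus i}$ with finitely many values. For $N=1$ put $m_1(u)=1$. We have
\begin{equation}\label{threat}
m_i(u)\le\beta^u_i(a),\qquad\text{and}\qquad m_i(u)\le u_i(j)\quad\text{if $i$ is patient and }j\ne i .
\end{equation}
The first inequality holds for every signal $a$ in Lemma \ref{local}, since the conditional law of $d_{-i}$ is a possible law of $e$. For the second, let $e_j$ be uniform on a large finite subset of $[0,1)$ and let the other coordinates be $1$.

Fix a finite set $\cU$ of admissible arrays of norm at most $1$ which is $\eta/2$-dense in the set of all such arrays. The arbitrator draws the following independently.
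\begin{enumerate}
\item For each $u\in\cU$ with an eager player, a vector $d^u$ as in Lemma \ref{local}.
\item If $N\ge2$, for each $u\in\cU$ and $j\in I$, a vector $e^{u,j}\in[0,1]^{I\setminus j}$ with finitely many values such that $\sup_b\bE g^u_j(b,e^{u,j})\le m_j(u)+\eta$.
\item For each $j\in I$, a number $c_j$ uniform on a finite subset of $[0,1)$ with at least $2/\eta$ points.
\end{enumerate}
Player $i$ is told $c_i$, all the $d^u_i$, and all the $e^{u,j}_i$ with $j\ne i$.

Lemma \ref{steps} gives a $\cU$-valued process $\hat X$ within $\eta$ of $X$. From now on payoffs are computed with $\hat X$. This changes each of them by at most $\eta$, so it is enough to prove (\ref{follow}) with $2\eta$ and (\ref{deviate}) with $9\eta$. Put
\[
L^i_t=(\hat X_t)_i(i),\qquad m^i_t=m_i(\hat X_t),\qquad \ell^i_t=\min\{L^i_t,m^i_t\}.
\]
Let $v^i$ be the value process for $(\ell^i,m^i,\xi_i)$. Let $\hat v$ be a finitely valued process within $\eta$ of $(v^i)_{i\in I}$, again from Lemma \ref{steps}, and put $Q=(\hat X,\hat v)$.

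We next choose short windows on which $Q$ is unlikely to move. Let $\pi^k$ be the optional projection of the indicator that $Q$ is not constant on $[t,t+2^{-k}]$. Put $\delta_t=2^{-k}$ for the least $k\ge0$ with $\pi^k_t\le\eta$, and $\delta_t=1$ if there is no such $k$. Call the time $t$ \emph{quiet} if $Q$ is constant on $[t,t+\delta_t]$. For any stopping time $\rho$, bounded convergence gives $\pi^k_\rho\to0$ almost surely on $\{\rho<\infty\}$. Hence, on that event,
\begin{equation}\label{quiet}
\bP(\rho\text{ is not quiet}\mid\cF_\rho)\le\eta .
\end{equation}

Call Player $i$ \emph{ready} at time $r$ if $\hat v^i_r\le L^i_r+2\eta$. When the game starts at $t$, let $\tau=\tau(t)$ be the first time $r\ge t$ at which somebody is ready. If $\tau=\infty$, nobody stops. Otherwise the infimum is attained, by right-continuity. Put $u=\hat X_\tau$ and define the plans as follows.
\begin{description}
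\item[(A)] If some player is eager at $u$, each player $i$ stops at $\tau+\delta_\tau d^u_i$.
\item[(B)] If all are patient at $u$, let $j$ be the ready player with the smallest index. He stops at $\tau+\delta_\tau c_j$. Put
\[
\tau'=\tau+\delta_\tau,\qquad \rho=\inf\{r\ge\tau':v^j_r\ge m^j_r-\eta\}.
\]
Each player $i\ne j$ stops at $\rho+\delta_\rho e_i^{\hat X_\rho,j}$, or never if $\rho=\infty$.
\end{description}
These plans are measurable in $(t,\omega)$. They are built from first entry times and from delays known at those times. So they give stopping times when $t$ is replaced by a stopping time $\sigma$.

Define a vector $Z_t$ as $\xi$ if $\tau(t)=\infty$, as the mean of $g^u(d^u)$ over the device in case (A), and as $u(j)$ in case (B). If somebody is ready at $t$, then $Z$ is constant just to the right of $t$, because $Q$ is. If nobody is ready at $t$, then $\tau(\cdot)$ is constant just to the right of $t$. Thus $Z$ is right-continuous. Let $W$ be its optional projection.

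\subsection{Verification of the equilibrium conditions}
Let $\tau=\tau(\sigma)$. Suppose that all follow the plans. If $\tau$ is infinite or quiet, the payoff averaged over the device is exactly $Z_\sigma$. Otherwise it differs from $Z_\sigma$ by at most $2$. By (\ref{quiet}), this proves (\ref{follow}) with $2\eta$.

Now fix a player $i$, a value of his signal and a stopping time $\kappa\ge\sigma$. Let $\gamma(\omega)$ be his payoff from $\kappa$, averaged over the signals of the others given his own. Define an $\cF_\tau$-measurable variable
\[
H=\begin{cases}
\xi_i&\text{if }\tau=\infty,\\
\beta^u_i(d^u_i)&\text{in case (A)},\\
u_i(j)&\text{in case (B) with }j\ne i,\\
u_i(i)+3\eta&\text{in case (B) with }j=i.
\end{cases}
\]
Then $H\ge v^i_\tau\ge-1$. In the second and third cases this follows from $v^i\le m^i$ and (\ref{threat}). In the last case it holds because $i$ is ready.

\medskip\noindent{\it Stopping before $\tau$.}
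On $[\sigma,\tau)$ Player $i$ is not ready, so $v^i>L^i+\eta\ge\ell^i+\eta$. On $\{\kappa<\tau\}$ he stops alone, and (\ref{sub}), applied between $\kappa\wedge\tau$ and $\tau$, gives
\begin{equation}\label{early}
\gamma=L^i_\kappa\le v^i_\kappa\le\bE[v^i_\tau\mid\cF_{\kappa\wedge\tau}]\le\bE[H\mid\cF_{\kappa\wedge\tau}].
\end{equation}
This holds for every value of the signal. Knowing his future role therefore gives him no reason to stop early.

\medskip\noindent{\it Stopping at or after $\tau$.}
We claim that on $\{\kappa\ge\tau\}$
\begin{equation}\label{late}
\bE[\gamma\mid\cF_\tau]\le H+6\eta .
\end{equation}
If $\tau=\infty$, then $\gamma=H$.

In case (A) the game ends by $\tau+\delta_\tau$. The draws of the arbitrator are independent of each other and of $\omega$. So if $\tau$ is quiet, $\gamma$ is the conditional mean of $g^u_i(b,d^u_{-i})$ given $d_i^u$, evaluated at $b=(\kappa-\tau)/\delta_\tau$. This is at most $H$. By (\ref{quiet}), $\bE[\gamma\mid\cF_\tau]\le H+2\eta$.

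In case (B) with $j\ne i$, Player $j$ stops before $\tau'$ and no third player does. If $\tau$ is quiet, Player $i$ gets $u_i(j)$ or the smaller amount $u_i(i)$, unless he ties with $j$. A tie has probability at most $\eta/2$, as he does not know $c_j$. Hence $\bE[\gamma\mid\cF_\tau]\le H+3\eta$.

It remains to treat case (B) with $j=i$. Suppose first that $\kappa\ge\tau'$.
\begin{itemize}
\item If $\kappa<\rho$, he stops alone. Here $\ell^i_\kappa\le v^i_\kappa<m^i_\kappa$, so $\gamma=L^i_\kappa=\ell^i_\kappa\le v^i_\kappa$.
\item If $\kappa=\rho=\infty$, then $\gamma=v^i_\infty$.
\item If $\rho\le\kappa$ and $\rho$ is finite and quiet, then $\gamma\le m^i_\rho+\eta\le v^i_\rho+2\eta$. The first inequality holds because the vectors $e^{u,i}$ are independent of his signal, and it is trivial for $N=1$. The second follows from right-continuity.
\end{itemize}
By (\ref{quiet}) at $\rho$ and then (\ref{super}), on $\{\kappa\ge\tau'\}$ we obtain
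\[
\bE[\gamma\mid\cF_{\tau'}]\le\bE[v^i_{\kappa\wedge\rho}\mid\cF_{\tau'}]+4\eta\le v^i_{\tau'}+4\eta .
\]
The event that $\tau$ is quiet belongs to $\cF_{\tau'}$. On this event $v^i_{\tau'}\le\hat v^i_\tau+\eta\le H$, and $\gamma=u_i(i)\le H$ if $\tau\le\kappa<\tau'$. So $\bE[\gamma\mid\cF_{\tau'}]\le H+4\eta$ whenever $\tau$ is quiet. One more use of (\ref{quiet}) proves (\ref{late}).

\medskip
From (\ref{early}) and (\ref{late}), $\bE[\gamma\mid\cF_\sigma]\le\bE[H\mid\cF_\sigma]+6\eta$ for each value of the signal. By Lemma \ref{local}, the mean of $H$ over the signal is at most $Z^i_\sigma+3\eta$. Averaging gives (\ref{deviate}) with $9\eta$. This completes the proof of Theorem \ref{uniform}, and hence of Theorem \ref{main}.\qed

\section{The multi-stage game with random priority}
In the staff selection problem the remaining departments go on searching after one has made an appointment. We now consider games of this kind.

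Let $M$ be an adapted, right-continuous process with finitely many values, called marks. For example, $M_t$ may be the number of the applicant available at time $t$. A \emph{record} $h=((j_1,z_1),\dots,(j_k,z_k))$, $0\le k\le N$, lists the players who have left, in order, together with the marks at their departures. For each record we are given a bounded, adapted, right-continuous process $Y^h$ in $\mathbb R^N$, a bounded random vector $\xi^h$, and a distribution of rankings of the remaining players.

Put $\theta_0=0$. Stage $k+1$ starts at time $\theta_k$ with a record $h$ of length $k$ and proceeds as follows.
\begin{description}
\item[(i)] The arbitrator sends new private signals, and each remaining player chooses a time in $[\theta_k,\infty]$.
\item[(ii)] If no player remains, or all the times are infinite, then $\xi^h$ is paid and the game ends.
\item[(iii)] Otherwise let $\theta_{k+1}$ be the smallest time. A ranking is drawn independently, and the highest ranked player $j$ among those who chose $\theta_{k+1}$ leaves. The record becomes $h'=(h,(j,M_{\theta_{k+1}}))$ and the vector $Y^{h'}_{\theta_{k+1}}$ is paid.
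\end{description}
Payments are added up, including those received after leaving. Flow payoffs with rates $f^h$ are covered when $\int_0^\infty\|f^h_r\|\,dr$ is bounded. For this, add $\int_0^t(f^h_r-f^{h'}_r)\,dr$ to $Y^{h'}_t$ and $\int_0^\infty f^h_r\,dr$ to $\xi^h$.

A strategy gives the player's time as a measurable function of $\omega$, the record, the times $\theta_1,\dots,\theta_k$ and his signals so far. It must be non-anticipating: for fixed signals it returns a stopping time whenever $\theta_1\le\dots\le\theta_k$ are stopping times and the record is $\cF_{\theta_k}$-measurable. A correlated $\eps$-equilibrium is defined by (\ref{CE}), with these strategies and the total payoffs.

\begin{thm}\label{multi}
Every multi-stage game of this form has a correlated $\eps$-equilibrium for each $\eps>0$, with signals from a finite set sent at the start of each stage.
\end{thm}

\begin{proof}
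We define bounded, adapted, right-continuous processes $W^h$ by backward induction on the length of $h$. For a record of length $N$ put $W^h_t=\bE[\xi^h\mid\cF_t]$. For a shorter record $h$ and a remaining player $j$ put
\[
X^h_t(j)=Y^{h'}_t+W^{h'}_t,\qquad h'=(h,(j,M_t)),
\]
and extend $X^h_t$ to coalitions by the random priority attached to $h$. The players who have left are spectators. The process $X^h$ is right-continuous, since $M$ is constant just to the right of each point. Its values are admissible by Theorem \ref{classes}(d). After scaling, Theorem \ref{uniform} applied to $(X^h,\xi^h)$ gives a device, plans and a process $W^h$ for which the errors in (\ref{follow}) and (\ref{deviate}) are at most $\eps/(2N)$.

At the start of stage $k+1$ the arbitrator runs the devices of all records of length $k$, independently. The players use the signals and plans of the actual record $h_k$, with starting time $\theta_k$.

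Let $\Phi_k$ be the sum of the payments in the first $k$ stages, plus $W^{h_k}_{\theta_k}$ if the game has not ended. Then $\Phi_0=W^\emptyset_0$, and $\bE\Phi_N$ is the expected total payoff. Fix $k<N$ and the signals and rankings of the first $k$ stages. Under any strategies, $\theta_k$ is then a stopping time and $h_k$ is $\cF_{\theta_k}$-measurable. On the event that stage $k+1$ starts with record $h$, the mean of $\Phi_{k+1}-\Phi_k$ over the next ranking is
\[
G^h-W^h_{\theta_k},
\]
where $G^h$ is the payoff in the stopping game $(X^h,\xi^h)$ started at $\theta_k$. The new signals which belong to other records are independent of those for $h$, and may also be fixed.

If all follow the plans, (\ref{follow}) gives $\|\bE\Phi_{k+1}-\bE\Phi_k\|\le\eps/(2N)$. If Player $i$ alone deviates, then $\bE\Phi^i_{k+1}-\bE\Phi^i_k\le\eps/(2N)$, by (\ref{deviate}) while he remains and by (\ref{follow}) after he has left. Summing over $k$, he gets at least $\bE\Phi^i_0-\eps/2$ by obeying and at most $\bE\Phi^i_0+\eps/2$ by deviating.
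\end{proof}

\section{Final remarks}
In the existence statement of Theorem \ref{main}(i), boundedness can be weakened to integrability of $X^*=\max\{\sup_t\|X_t\|,\|\xi\|\}$. Divide $X_t$ by $\max\{1,\|X_t\|/R\}$ and treat $\xi$ in the same way. This preserves admissibility and right-continuity, and changes every expected payoff by at most $\bE(X^*-R)^+$, which tends to $0$ as $R\to\infty$.

The criterion is exact as a condition on the set of values of the payoff process. A particular game may pass through inadmissible arrays and still have an equilibrium. The error $\eps$ cannot be removed, since even a single player need not have an optimal stopping time. As in Definition 2 of \cite{RS}, deviations are evaluated at the start of the game, and we do not claim that the threats remain optimal after a deviation.

Two questions are left open. One is the exact criterion when private signals may be sent at any moment during play. The other is to describe all the correlated equilibrium payoffs in continuous time, so that the utilitarian, egalitarian, republican and libertarian criteria used in \cite{RS} can be applied to them.

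\begin{thebibliography}{99}
\bibitem{Au} R. J. Aumann, Subjectivity and correlation in randomized strategies, \emph{J. Math. Econom.} 1 (1974), 67--96.
\bibitem{BG} V. Baston and A. Garnaev, Competition for staff between two departments, \emph{Game Theory and Applications} 10 (2005), 13--26.
\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, Amsterdam, 1982.
\bibitem{FT} D. Fudenberg and J. Tirole, Preemption and rent equalization in the adoption of new technology, \emph{Rev. Econom. Stud.} 52 (1985), 383--401.
\bibitem{HH} S. Hamad\`ene and M. Hassani, The multi-player nonzero-sum Dynkin game in continuous time, \emph{SIAM J. Control Optim.} 52 (2014), 821--835.
\bibitem{HS} S. Hart and D. Schmeidler, Existence of correlated equilibria, \emph{Math. Oper. Res.} 14 (1989), 18--25.
\bibitem{He} Y. Heller, Sequential correlated equilibria in stopping games, \emph{Oper. Res.} 60 (2012), 209--224.
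\bibitem{LS} R. Laraki and E. Solan, Equilibrium in two-player non-zero-sum Dynkin games in continuous time, \emph{Stochastics} 85 (2013), 997--1014.
\bibitem{LSV} R. Laraki, E. Solan and N. Vieille, Continuous-time games of timing, \emph{J. Econom. Theory} 120 (2005), 206--238.
\bibitem{LM} J.-P. Lepeltier and M. A. Maingueneau, Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski, \emph{Stochastics} 13 (1984), 25--44.
\bibitem{NM} R. F. Nau and K. F. McCardle, Coherent behavior in noncooperative games, \emph{J. Econom. Theory} 50 (1990), 424--444.
\bibitem{RS} D. M. Ramsey and K. Szajowski, Correlated equilibria in competitive staff selection problem, arXiv:math/0601289 (2006).
\bibitem{SST} R. S. Simon, E. Solan and G. Tomkowicz, Multiplayer stopping games with a conditionally atomless filtration, arXiv:2611.07184 (2026).
\bibitem{SVi} E. Solan and N. Vieille, Correlated equilibrium in stochastic games, \emph{Games Econom. Behav.} 38 (2002), 362--399.
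\bibitem{SVo} E. Solan and R. V. Vohra, Correlated equilibrium in quitting games, \emph{Math. Oper. Res.} 26 (2001), 601--610.
\bibitem{Sz} K. Szajowski, Markov stopping games with random priority, \emph{Z. Oper. Res.} 39 (1994), 69--84.
\bibitem{Zh} Z. Zhou, Multi-player stopping games in continuous time, arXiv:1509.03950 (2015).
\end{thebibliography}

\end{document}
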